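# A sharp limit on the acceleration of two composed Bregman proximal mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a system of convex minimization problems can be solved when its Bregman resolvents are evaluated only in composition, as in the scheme of Cholamjiak, Cho and Suantai. Suppose that the Legendre function is 1-strongly convex with $\kappa$-Lipschitz gradient, and that a common minimizer lies within distance $R$ of the starting point. For two convex functions on $\ell^2$, the optimal residual after $n$ evaluations, in the worst case over all such data, is
$$R\,\min\Big\{1,\ \frac1n+\frac{(\kappa-1)^{3/2}}{\kappa\sqrt n}\Big\}$$
up to absolute constants. The lower bound covers randomized methods and arbitrary resolvent parameters. It uses two convex sets and, for each $\kappa$, a single Legendre function that is known to the method. Hence an arbitrarily small perturbation of the quadratic Legendre function can reduce the optimal order from $1/n$ to $1/\sqrt n$. If the resolvents are evaluated separately, the order $1/n$ survives for every fixed $\kappa$.

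**AMS Subject Classification:** 47H05, 47J25, 90C25, 90C60

**Keywords:** Bregman projection, Composite iterative scheme, Proximal point algorithm, Legendre function, Acceleration, Lower complexity bound

## Introduction

Let $H$ be a real Hilbert space and $f:H\to\mathbb R$ a Legendre function. Its *Bregman distance* is $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. The *resolvent* of a maximal monotone operator $A$ is $\mathrm{Res}^f_A=(\nabla f+A)^{-1}\circ\nabla f$. If $A$ is the normal cone operator of a nonempty closed convex set $K$, then $\mathrm{Res}^f_{\lambda A}$ is the Bregman projection $P^f_K$ [1] for every $\lambda>0$.

The use of resolvents to find zeros goes back to Martinet [2] and Rockafellar [3]. To find a common zero of $A_1,\dots,A_N$, Reich and Sabach [4] evaluated the resolvents separately,
$$y_n^i=\mathrm{Res}^f_{\lambda_n^iA_i}(x_n+e_n^i),\qquad i=1,\dots,N,\tag{1.1}$$
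and formed one half-space from each value. In 2011, Cholamjiak, Cho and Suantai [5] replaced (1.1) by one composite evaluation:
$$\begin{cases}y_n=\mathrm{Res}^f_{\lambda_n^NA_N}\circ\cdots\circ\mathrm{Res}^f_{\lambda_n^1A_1}(x_n+e_n),\\ C_{n+1}=\{z\in C_n: D_f(z,y_n)\le D_f(z,x_n+e_n)\},\\ x_{n+1}=P^f_{C_{n+1}}(x_1),\end{cases}\tag{1.2}$$
where $C_1$ is the whole space. They worked in a reflexive Banach space, with $f$ bounded, uniformly Fréchet differentiable and totally convex on bounded sets. They obtained strong convergence whenever a common zero exists, $e_n\to0$ and $\liminf_n\lambda_n^i>0$, and applied this to subdifferentials $A_i=\partial g_i$. Products of resolvents were also treated by Sabach [6].

These hypotheses place no restriction on any finite number of the vectors $e_n$ and the parameters $\lambda_n^i$, so one may try to choose them to gain speed. This works when $f=\frac12\|\cdot\|^2$, $N=2$ and $A_i=\partial g_i$. The composition is then a forward-backward step for the sum of $g_2$ and the Moreau envelope of $g_1$. The methods of Nesterov [7] and Beck and Teboulle [8] therefore give a residual of order $1/n$ in place of $1/\sqrt n$.

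We ask whether this gain persists when $f$ is close to a quadratic function. Suppose that
$$\tfrac12\|y-x\|^2\le D_f(y,x)\le\tfrac\kappa2\|y-x\|^2,\qquad\forall x,y\in H.\tag{1.3}$$
For two convex functions on $\ell^2$, we show that the optimal residual, in the worst case over such $f$ and relative to the initial distance, has the order
$$E_n(\kappa):=\min\Big\{1,\ \frac1n+\frac{(\kappa-1)^{3/2}}{\kappa\sqrt n}\Big\}\tag{1.4}$$
(Theorems 3.1 and 3.2). Separate evaluations as in (1.1) give the order $1/n$ for each fixed $\kappa$ (Theorem 3.3). Thus, for every $\kappa>1$, passing from separate to composite evaluations can square the number of evaluations needed for a given accuracy.

The closest lower bound that we know is due to Dragomir, Taylor, d'Aspremont and Bolte [9], who showed that Bregman gradient methods cannot be accelerated in general. Their Legendre functions depend on the number of steps. They cannot satisfy (1.3) with bounded $\kappa$, because Nesterov's method would then apply. In Euclidean geometry, Woodworth and Srebro [10] proved lower bounds for separate proximal evaluations, and Reich and Zalas [11] found the rates of plain cyclic projections onto subspaces. Han et al. [12] recently compared composite and separate access to the Douglas–Rachford step for two affine subspaces. There the costs differ only by a constant factor.

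Several of our tools are borrowed. The lower bound uses a resisting oracle [13], maxima of affine functions with decreasing offsets [14], and Schoenberg's Gaussian embedding [15]. Letting one coordinate switch on later ones is a device from nonconvex lower bounds [16]. The upper bound nests one accelerated method inside another, in the manner of [17–19], and uses dual averaging [20]. The accumulation of errors under momentum, which limits our outer loop, was analysed in [21].

## Preliminaries and lemmas

For $\kappa\ge1$, let $\mathcal F_\kappa(H)$ be the class of Fréchet differentiable functions on $H$ that satisfy (1.3).

**Lemma 2.1.** [22, Theorem 18.15] *Let $h:H\to\mathbb R$ be convex and Fréchet differentiable, and let $c>0$. If $D_h(y,x)\le\frac c2\|y-x\|^2$ for all $x,y$, then*
$$\|\nabla h(x)-\nabla h(y)\|^2\le c\,\langle\nabla h(x)-\nabla h(y),x-y\rangle,\qquad\forall x,y\in H.$$

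Let $f\in\mathcal F_\kappa(H)$. Applying the lemma to $f-\frac12\|\cdot\|^2$ shows that $\nabla f-I$ is $(\kappa-1)$-Lipschitz. Applying it to $f$ and using (1.3) gives
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\max\big\{\|x-y\|^2,\ \kappa^{-1}\|\nabla f(x)-\nabla f(y)\|^2\big\}.\tag{2.1}$$
In particular, $\nabla f$ is a bijection, $f$ satisfies all the hypotheses of [5], and the resolvents are continuous and everywhere defined. For a nonempty closed convex set $K$ and $y\in K$,
$$y=P^f_K(x)\iff\langle\nabla f(x)-\nabla f(y),z-y\rangle\le0,\quad\forall z\in K.\tag{2.2}$$

We take the origin as the starting point. A *problem of radius $R$* consists of proper lower semi-continuous convex functions $g_1,\dots,g_N$ with a common minimizer $p$ such that $\|p\|\le R$. We normalize $\min g_i=0$, which does not change the resolvents. The *residual* at $x$ is
$$\operatorname{res}(x)=\max_{1\le i\le N}\ \inf_{z\in H}\big(\|x-z\|^2+2g_i(z)\big)^{1/2}.$$
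It vanishes exactly at the common minimizers, its square is convex, and $\operatorname{res}(0)\le R$. For indicator functions of sets $K_i$, it equals $\max_i\operatorname{dist}(x,K_i)$.

A *composite method with $n$ evaluations* chooses, for $k=1,\dots,n$, a point $w_k$ and parameters $\lambda_k^i>0$, and receives
$$y_k=\mathrm{Res}^f_{\lambda_k^N\partial g_N}\circ\cdots\circ\mathrm{Res}^f_{\lambda_k^1\partial g_1}(w_k).$$
It then returns a point $\hat x\in H$. Each choice may be any Borel function of the earlier answers and of a random seed. The method knows $f$, $N$, $n$ and $R$.

The next lemma is a form of Schoenberg's embedding [15].

**Lemma 2.2.** *There are a separable real Hilbert space $U$ and a $C^\infty$ mapping $\Pi:\ell^2\to U$, with bounded derivatives of every order, such that*
$$\langle\Pi(x),\Pi(x')\rangle=e^{-\|x-x'\|^2/2},\qquad\forall x,x'\in\ell^2.$$

*Proof.* Let $W_1,W_2,\dots$ be independent standard Gaussian variables on the product space $\mathbb R^{\mathbb N}$, and put $W(x)=\sum_jx_jW_j$. Let $U$ be the complex $L^2$ space with the real inner product $\operatorname{Re}\mathbb E(u\overline{u'})$, and let $\Pi(x)=e^{\mathrm iW(x)}$. The identity is the formula for the Gaussian characteristic function. The $L^q$ norm of $W(x)$ is a constant multiple of $\|x\|$ for each finite $q$. Hence Taylor's formula shows that the $k$th derivative exists, equals $\mathrm i^kW(\cdot)\cdots W(\cdot)\Pi(x)$, and is bounded uniformly in $x$. ∎

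We also need the usual acceleration argument [7,17], with a relative error allowed.

**Lemma 2.3.** *Let $\Phi:H\to[0,\infty]$ be convex with $\Phi(p)=0$, and let $\Lambda>0$ and $0\le\theta\le\frac14$. Suppose that a procedure assigns to each $c\in H$ two points $\hat y,\hat\zeta$ such that*
$$(1-\theta)\Phi(\hat y)\le\Phi(y')+\Lambda\big(\|y'-c\|^2-\|y'-\hat\zeta\|^2\big),\qquad\forall y'\in H.\tag{2.3}$$
*Then $L$ calls of the procedure yield a convex combination $\bar y$ of the returned points $\hat y$ such that*
$$\Phi(\bar y)\le32\Lambda\|p\|^2\max\{L^{-2},\theta L^{-1}\}.$$

*Proof.* Put $\tau_l=\frac14\min\{l+3,1/\theta\}$, with $1/0=\infty$, so that $\tau_1=1$. Let $s_0=\hat y_0=0$. For $l=1,\dots,L$, call the procedure at
$$c_l=(1-\tau_l^{-1})\hat y_{l-1}+\tau_l^{-1}s_{l-1}$$
to obtain $\hat y_l,\hat\zeta_l$, and put $s_l=s_{l-1}+\tau_l(\hat\zeta_l-c_l)$. Taking $y'=(1-\tau_l^{-1})\hat y_{l-1}+\tau_l^{-1}p$ in (2.3) gives
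$$(1-\theta)\tau_l^2\Phi(\hat y_l)-\tau_l(\tau_l-1)\Phi(\hat y_{l-1})\le\Lambda\big(\|p-s_{l-1}\|^2-\|p-s_l\|^2\big),$$
where the second term is absent for $l=1$. We have $(1-\theta)\tau_l^2\ge\tau_l^2-\tau_l/4$ and
$$\tau_{l+1}(\tau_{l+1}-1)\le(\tau_l+\tfrac14)(\tau_l-\tfrac34)\le\tau_l^2-\tau_l/2.$$
Summing over $l$ therefore gives $\sum_l\tau_l\Phi(\hat y_l)\le4\Lambda\|p\|^2$. Since $\tau_l\ge\frac l{4L}\min\{L,1/\theta\}$, we have $\sum_l\tau_l\ge\frac L8\min\{L,1/\theta\}$. Take $\bar y=\sum_l\tau_l\hat y_l/\sum_l\tau_l$. ∎

For $N=2$, define the convex functions
$$\Psi(z,y)=g_1(z)+g_2(y)+\tfrac12\|z-y\|^2,\qquad\Phi(y)=\inf_z\Psi(z,y).\tag{2.4}$$
They satisfy $\Phi(p)=0$ and $\operatorname{res}(y)^2\le2\Phi(y)$.

**Lemma 2.4.** *Let $f\in\mathcal F_\kappa(H)$ with $\kappa\le8/7$. For $w\in H$, put $z=\mathrm{Res}^f_{\partial g_1}(w)$, $y=\mathrm{Res}^f_{\partial g_2}(z)$ and*
$$b=\nabla f(w)-\nabla f(y),\qquad v=z-y,\qquad d=\nabla f(z)-\nabla f(y)-v.$$
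*Then, for all $(z',y')\in\operatorname{dom}\Psi$ and $v'=z'-y'$,*
$$\Psi(z,y)-\Psi(z',y')\le\langle b,w-y'\rangle+\langle d,v'-v\rangle-\tfrac18\|b\|^2-\tfrac18\|v'-v\|^2.$$

*Proof.* We have $b-v-d\in\partial g_1(z)$ and $v+d\in\partial g_2(y)$. Adding the two subgradient inequalities and expanding $\frac12\|v'\|^2$ at $v$ gives
$$\Psi(z',y')\ge\Psi(z,y)+\langle b,z'-z\rangle-\langle d,v'-v\rangle+\tfrac12\|v'-v\|^2.$$
Write $z'-z=(y'-w)+(w-y)+(v'-v)$. By (2.1), $\langle b,w-y\rangle\ge\frac78\|b\|^2$. Also $\langle b,v'-v\rangle\ge-\frac34\|b\|^2-\frac13\|v'-v\|^2$. Substituting these two bounds proves the claim. ∎

## Complexity theorems

We begin with the lower bound.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for every $\kappa\ge1$, some $f\in\mathcal F_\kappa(\ell^2)$ has the following property. Let $N\ge2$, $n\ge1$, $R>0$ and $0<\delta<1$. For every composite method with $n$ evaluations, there are closed convex sets $K_1,\dots,K_N$ with a common point of norm at most $R$ such that, on their indicator functions, the output satisfies*
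$$\max_i\operatorname{dist}(\hat x,K_i)\ge cR\,E_n(\kappa)$$
*with probability at least $1-\delta$.*

*Proof.* Taking $K_i$ to be the whole space for $i\ge3$, we may assume that $N=2$. The parameters $\lambda_k^i$ have no effect on indicator functions. The first five steps work at one scale, and the sixth combines the scales.

**Step 1.** *The Legendre function at one scale.*

Let $X=\ell^2$ and $H_0=X\times U\times\mathbb R$, with $U$ and $\Pi$ as in Lemma 2.2. Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[\frac14,\infty)$, and put
$$\psi(x,u,t)=\chi(\|u\|^2+t^2)\,\langle u,\Pi(x)\rangle.$$
The derivatives of $\psi$ of every order are bounded. Let $C_0\ge1$ bound the second derivative. For $0\le\eta\le1/(3C_0)$, define
$$h_\eta=\tfrac12\|\cdot\|^2+\eta\psi,\qquad f_\eta=(1-C_0\eta)^{-1}D_{h_\eta}(\cdot,0).$$
Then $f_\eta$ satisfies (1.3) with the constant $(1+C_0\eta)/(1-C_0\eta)$. It vanishes at $0$ together with its gradient, and it has the same Bregman projections as $h_\eta$. Moreover,
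$$\nabla h_\eta(\xi,0,0)=(\xi,\eta\Pi(\xi),0),\qquad\nabla h_\eta(x,u,t)=(x,u,t)\quad\text{if }t>\tfrac12.\tag{3.1}$$

**Step 2.** *The two sets.*

We use two choices of parameters, one for each summand in (1.4).

- (A) Here $\eta>0$, $m=\lceil20/\eta\rceil$, $\alpha=1/m$ and $\gamma=m^{-3/2}$. We put $\gamma_j=m^{-2}$ if $m$ divides $j$, and $\gamma_j=\gamma$ otherwise.
- (B) Here $m=2n$, $\alpha=0$ and $\gamma_j=\gamma=(32n)^{-1/2}$.

In both cases $\gamma_j\le\gamma$ and $\alpha\le1/20$.

Let $\omega_1,\dots,\omega_{2n}$ be orthonormal vectors in $X$, to be chosen in Step 4. Write each $j\in\{1,\dots,2n\}$ as $j=im+l$ with $i\ge0$ and $1\le l\le m$, and call $i$ the *block* of $j$. Put $S_0=X$ and $S_i=\{x:\langle x,\omega_{im}\rangle\ge3\}$ for the blocks $i\ge1$. Define
$$G_i(u)=\alpha\sup_{x'\in S_i}\langle u,\Pi(x')\rangle,\qquad\phi_j(x,u)=1-4l\gamma^2-\gamma_j\langle x,\omega_j\rangle+G_i(u).$$
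Each $G_i$ is convex and $\alpha$-Lipschitz, and $G_i(0)=0$. Let
$$Q_k=\{(x,u,t):t\ge\phi_j(x,u)\text{ for all }j\le k\},\qquad K_1=X\times\{0\}\times\{0\},\qquad K_2=Q_{2n}.$$
These sets are closed and convex, and $Q_k$ depends only on $\omega_1,\dots,\omega_k$. The point $p=(\sum_j\gamma_j^{-1}\omega_j,0,0)$ lies in $K_1\cap K_2$. Its norm does not depend on the choice of the $\omega_j$, and
$$\|p\|^2\le2nm^3+\frac{2n}m\,m^4=4nm^3\ \text{ in case (A)},\qquad\|p\|=8n\ \text{ in case (B)}.\tag{3.2}$$

**Step 3.** *If $k\le n$ and $|\langle\xi,\omega_j\rangle|\le\gamma$ for all $j\ge k$, then $P^{f_\eta}_{K_2}(\xi,0,0)=P^{f_\eta}_{Q_k}(\xi,0,0)$.*

Let $(x,u,t)$ be the metric projection of $(\xi,\eta\Pi(\xi),0)$ onto $Q_k$. It suffices to show that
$$t>\tfrac12\quad\text{and}\quad t\ge\phi_j(x,u),\quad\forall j>k.\tag{3.3}$$
Indeed, (3.1) and (2.2) then identify $(x,u,t)$ as the Bregman projection onto $Q_k$, and this point lies in the smaller set $K_2$.

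Slater's condition holds for $Q_k$. Hence there are multipliers $\mu_j\ge0$ such that
$$t=\sum_{j\le k}\mu_j,\qquad x=\xi+\sum_{j\le k}\mu_j\gamma_j\omega_j,\qquad\|u-\eta\Pi(\xi)\|\le\alpha t.\tag{3.4}$$
By Lemma 2.2, it follows that
$$\big|G_i(u)-\alpha\eta\,e^{-\operatorname{dist}(\xi,S_i)^2/2}\big|\le\alpha^2t.\tag{3.5}$$
For $j=im+l>k$, we have $|\langle x,\omega_j\rangle|\le\gamma$, and so
$$\phi_j(x,u)\le1-(4l-1)\gamma^2+G_i(u).\tag{3.6}$$
If $t>2$, the right side is at most $1+\frac1{20}+\frac t{400}<t$, and (3.3) holds.

Suppose now that $t\le2$, and write $k=i_0m+l_0$. By (3.4), $\langle x,\omega_k\rangle\le3\gamma$. Therefore
$$t\ge\phi_k(x,u)\ge1-(4l_0+3)\gamma^2+G_{i_0}(u).\tag{3.7}$$
Comparison with (3.6) gives $t\ge\phi_j(x,u)$ for every $j>k$ in block $i_0$. In case (B) there is only one block, and (3.7) also gives $t\ge1-\frac7{32}$. This settles case (B).

In case (A), let $i\le i_0$ be the largest index such that $\xi\in S_i$. By (3.5), $G_i(u)\ge\alpha\eta-2m^{-2}$. We claim that
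$$t\ge1+\alpha\eta-10m^{-2}.\tag{3.8}$$
If $i=i_0$, this follows from (3.7), since $(4l_0+3)\gamma^2\le7m^{-2}$. If $i<i_0$, consider the last index $j=(i+1)m<k$ of block $i$. Since $\xi\notin S_{i+1}$, (3.4) gives $\langle x,\omega_j\rangle<3+2m^{-2}\le4$. As $\gamma_j=m^{-2}$, we get
$$t\ge\phi_j(x,u)\ge1-4m^{-2}-4m^{-2}+G_i(u),$$
which proves (3.8). Since $\alpha\eta\ge20m^{-2}$, we conclude that $t>1$.

Finally, let $j$ belong to a block $i'>i_0$. Then $i'm\ge k$, so $\langle\xi,\omega_{i'm}\rangle\le\gamma\le1$ and $\operatorname{dist}(\xi,S_{i'})\ge2$. By (3.5) and (3.6),
$$\phi_j(x,u)\le1+e^{-2}\alpha\eta+2m^{-2}.$$
This is at most $t$ by (3.8), because $20(1-e^{-2})>12$. Thus (3.3) holds.

**Step 4.** *Choice of the vectors $\omega_j$.*

The set $K_1$ does not involve the $\omega_j$. So a composite method is a special case of the following kind of procedure. It successively chooses $\xi_1,\dots,\xi_n\in X$, receives the points $P^{f_\eta}_{K_2}(\xi_k,0,0)$, and returns a point $\hat z=(\xi_{n+1},\hat u,\hat t)$.

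Fix such a procedure. Consider an auxiliary run, with the same seed, in which the $k$th answer is $P^{f_\eta}_{Q_k}(\xi_k,0,0)$. In this run, the random vectors $\xi_k$ with $k\le\min\{j,n+1\}$ are defined as soon as $\omega_1,\dots,\omega_{j-1}$ are fixed. The coordinates of each $\xi_k$ tend to zero for every value of the seed, and hence in probability. We can therefore choose a new standard basis vector $\omega_j$ such that
$$\mathbb P\Big(\max_{k\le\min\{j,n+1\}}|\langle\xi_k,\omega_j\rangle|>\gamma\Big)\le\frac\delta{2n}.$$
Do this for $j=1,\dots,2n$. With probability at least $1-\delta$, none of these events occurs. In that case, Step 3 and induction on $k$ show that the true run coincides with the auxiliary run. In particular, $|\langle\xi_{n+1},\omega_j\rangle|\le\gamma$ for all $j>n$.

**Step 5.** *The residual.*

For $1\le\rho\le n$, equip $H_0$ with the Hilbert norm given by
$$\|(x,u,t)\|_\rho^2=\rho^{-1}\|x\|^2+\|u\|^2+t^2.$$
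This does not change the Bregman distance of $f_\eta$ or its projections. The function $\frac1n\sum_{j>n}\phi_j(x,u)-t$ is nonpositive on $K_2$. Its Lipschitz constant for the new norm is at most $(\rho\gamma^2/n+\alpha^2+1)^{1/2}\le1.02$. When none of the events of Step 4 occurs, its value at $(\xi_{n+1},0,0)$ is at least $1-(4m+1)\gamma^2\ge0.7$, in both cases (A) and (B).

This point is therefore at distance more than $2/3$ from $K_2$. It is also the point of $K_1$ nearest to $\hat z$. Hence, with probability at least $1-\delta$,
$$\max\{\operatorname{dist}_\rho(\hat z,K_1),\operatorname{dist}_\rho(\hat z,K_2)\}\ge\tfrac13.\tag{3.9}$$

**Step 6.** *One function for all $n$ and $R$.*

Put
$$\kappa_0=\min\{\kappa,2\},\qquad\rho=\frac\kappa{\kappa_0},\qquad\eta=\frac{\kappa_0-1}{C_0(\kappa_0+1)}.$$
Since $\|\cdot\|_\rho^2\le\|\cdot\|^2\le\rho\|\cdot\|_\rho^2$, the function $f_\eta$ satisfies (1.3) for the norm $\|\cdot\|_\rho$. Let $H$ be the Hilbert direct sum of copies of $(H_0,\|\cdot\|_\rho)$ indexed by $r\in\mathbb Z$. This space is isometric to $\ell^2$. Define
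$$f(z)=\sum_{r\in\mathbb Z}4^rf_\eta(2^{-r}z_r).\tag{3.10}$$
The $r$th summand lies between $0$ and $\frac\kappa2\|z_r\|_\rho^2$, and its gradient has norm at most $\kappa\|z_r\|_\rho$. Summing (1.3) over $r$ shows that $f$ is Fréchet differentiable and belongs to $\mathcal F_\kappa(H)$.

Let $n\ge\rho$, and choose $r$ with $R/2<2^r\|p\|_\rho\le R$. Place the sets $2^rK_1$ and $2^rK_2$ in the $r$th summand, with all other components zero. The Bregman projection of $w\in H$ onto $2^rK_i$ is $2^rP^{f_\eta}_{K_i}(2^{-r}w_r)$. Thus a composite method in $H$ induces a procedure as in Step 4. By (3.9), its residual is at least $2^r/3\ge R/(6\|p\|_\rho)$ with probability at least $1-\delta$.

In case (A) we have $m\le21/\eta$. So (3.2) gives the lower bounds
$$\frac R{12}\Big(\frac\eta{21}\Big)^{3/2}\sqrt{\frac\rho n}\ \text{ in case (A)},\qquad\frac R{48n}\ \text{ in case (B)}.\tag{3.11}$$
For $\kappa=1$, use (B). For $1<\kappa\le2$, we have $\rho=1$ and $\eta\ge(\kappa-1)/(3C_0)$, and the larger of the two bounds proves the theorem.

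For $\kappa>2$, we have $\rho=\kappa/2$ and $\eta=1/(3C_0)$. A method may ignore additional evaluations, so we can apply (A) with $\max\{n,\lceil\rho\rceil\}$ in place of $n$. This gives a constant multiple of $R\min\{1,\sqrt{\kappa/n}\}$, which suffices because $E_n(\kappa)\le\min\{1,2\sqrt{\kappa/n}\}$. ∎

The next theorem shows that the bound is attained. Part (i) is the standard estimate for the plain iteration (compare [23]).

**Theorem 3.2.** *Let $H$ be a real Hilbert space, $f\in\mathcal F_\kappa(H)$ and $n\ge1$. There are deterministic composite methods with at most $n$ evaluations, and with all $\lambda_k^i=1$, which achieve the following bounds on every problem of radius $R$:*

(i) $\operatorname{res}(\hat x)\le R\sqrt{N\kappa/n}$ *for arbitrary $N$;*

(ii) $\operatorname{res}(\hat x)\le CR\,E_n(\kappa)$ *for $N=2$, where $C$ is an absolute constant.*

*Proof.* Put $\varepsilon=\kappa-1$. For small $\varepsilon$, we build an inner procedure of length about $1/\varepsilon$ that satisfies (2.3) with $\theta=12\varepsilon^2$, and then apply Lemma 2.3.

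**Step 1.** *Proof of (i).*

Take $w_1=0$ and $w_{k+1}=y_k$. Write $z_k^0=w_k$ and $z_k^i=\mathrm{Res}^f_{\partial g_i}(z_k^{i-1})$. Then
$$g_i(z_k^i)\le\langle\nabla f(z_k^{i-1})-\nabla f(z_k^i),z_k^i-p\rangle=D_f(p,z_k^{i-1})-D_f(p,z_k^i)-D_f(z_k^i,z_k^{i-1}).$$
Summing and using (1.3), we get
$$\sum_{k,i}\big(2g_i(z_k^i)+\|z_k^i-z_k^{i-1}\|^2\big)\le\kappa R^2.$$
Since $\|y_k-z_k^i\|^2\le N\sum_j\|z_k^j-z_k^{j-1}\|^2$, it follows that $\sum_k\operatorname{res}(y_k)^2\le N\kappa R^2$. The mean of $y_1,\dots,y_n$ therefore satisfies (i).

If $\varepsilon>1/24$, then $\sqrt\kappa\le125\,\varepsilon^{3/2}/\kappa$, so (ii) follows from (i) and $\operatorname{res}(0)\le R$. From now on, let $N=2$ and $\varepsilon\le1/24$.

**Step 2.** *The inner procedure.*

Fix an integer $m\ge1$ with $\varepsilon m\le1/24$. Let $a_k=\min\{k,m+1-k\}$ for $0\le k\le m+1$, and put
$$A=\sum_{k=1}^ma_k,\qquad B_k=\frac{a_ka_{k+1}}4,\qquad M_k=B_{k-1}+a_k,\qquad\pi_k=M_k-B_k.$$
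Then $B_0=B_m=0$ and, for $1\le k\le m$,
$$M_k\ge\frac{a_k^2}4,\qquad\frac{a_k}2\le\pi_k\le\frac{3a_k}2,\qquad\sum_{k=1}^m\pi_k=A,\qquad\frac{m^2}4\le A\le m^2.\tag{3.12}$$
Let $\beta_k=32+\frac{32}A\sum_{j=1}^{k+1}a_j$ for $0\le k\le m$, so that $\beta_m=64$. Given $c\in H$, set $\zeta_0=c$ and compute, for $k=1,\dots,m$,
$$\begin{cases}w_k=(B_{k-1}y_{k-1}+a_k\zeta_{k-1})/M_k,\\ y_k=\mathrm{Res}^f_{\partial g_2}\circ\mathrm{Res}^f_{\partial g_1}(w_k),\\ b_k=\nabla f(w_k)-\nabla f(y_k),\\ \zeta_k=c-\beta_k^{-1}\sum_{j\le k}a_jb_j.\end{cases}\tag{3.13}$$
Terms with the factor $B_0$ are omitted, here and below. The procedure returns $\hat y=A^{-1}\sum_k\pi_ky_k$ and $\hat\zeta=\zeta_m$.

We shall verify (2.3) for the function $\Phi$ of (2.4), with $\theta=12\varepsilon^2$ and $\Lambda=32/A$. By translation, we may assume that $c=0$.

**Step 3.** *A weighted sum of inequalities.*

Let $z_k,v_k,d_k$ correspond to $w_k$ as in Lemma 2.4, and let $\Psi_k=\Psi(z_k,y_k)$. Fix $(z',y')\in\operatorname{dom}\Psi$, and put $\tilde v_k=v_k-(z'-y')$ and
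$$P=\sum_kM_k\|b_k\|^2,\qquad V=\sum_kB_{k-1}\|v_k-v_{k-1}\|^2,\qquad Z=\sum_ka_k\|\zeta_{k-1}\|^2.$$
Apply Lemma 2.4 at $w_k$ twice: to the pair $(z_{k-1},y_{k-1})$ with weight $B_{k-1}$, and to the pair $(z',y')$ with weight $a_k$. Summing over $k$ gives
$$\sum_k\pi_k\Psi_k-A\Psi(z',y')\le\sum_ka_k\langle b_k,\zeta_{k-1}-y'\rangle+\Delta-\frac18\Big(P+V+\sum_ka_k\|\tilde v_k\|^2\Big),\tag{3.14}$$
where
$$\Delta=\sum_k\langle d_k,B_{k-1}\tilde v_{k-1}-M_k\tilde v_k\rangle=\sum_kB_{k-1}\langle d_k-d_{k-1},\tilde v_{k-1}\rangle-\sum_k\pi_k\langle d_k,\tilde v_k\rangle.$$

**Step 4.** *The first sum on the right of (3.14).*

Let $\sigma_k=\sum_{j\le k}a_jb_j=-\beta_k\zeta_k$. Then
$$a_k\langle b_k,\zeta_{k-1}\rangle=\frac{\|\sigma_{k-1}\|^2-\|\sigma_k\|^2+a_k^2\|b_k\|^2}{2\beta_{k-1}}.$$
We have $a_k^2/(2\beta_{k-1})\le M_k/16$ and
$$\Big(\frac1{\beta_{k-1}}-\frac1{\beta_k}\Big)\|\sigma_k\|^2\ge(\beta_k-\beta_{k-1})\|\zeta_k\|^2=\frac{32}Aa_{k+1}\|\zeta_k\|^2.$$
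Summing over $k$ and using $\sigma_m=-64\hat\zeta$, we obtain
$$\sum_ka_k\langle b_k,\zeta_{k-1}-y'\rangle\le32\big(\|y'\|^2-\|y'-\hat\zeta\|^2\big)+\frac P{16}-\frac{16Z}A.\tag{3.15}$$

**Step 5.** *The perturbation $\Delta$.*

Since $\nabla f-I$ is $\varepsilon$-Lipschitz, $\|d_k\|^2\le\varepsilon^2\|v_k\|^2\le2\varepsilon^2\Psi_k$. Also $4B_{k-1}^2/a_{k-1}=B_{k-1}a_k$ for $k\ge2$, and $4\pi_k^2/a_k\le6\pi_k$. Young's inequality therefore gives
$$\Delta\le\frac18\sum_ka_k\|\tilde v_k\|^2+12\varepsilon^2\sum_k\pi_k\Psi_k+\sum_kB_{k-1}a_k\|d_k-d_{k-1}\|^2.\tag{3.16}$$
By (2.1), $\|y_k-w_k\|\le\|b_k\|$. Hence
$$\begin{aligned}\|d_k-d_{k-1}\|^2&\le\varepsilon^2\big(2\|y_k-y_{k-1}\|+\|v_k-v_{k-1}\|\big)^2\\&\le9\varepsilon^2\big(\|w_k-y_{k-1}\|^2+\|b_k\|^2+\|v_k-v_{k-1}\|^2\big).\end{aligned}\tag{3.17}$$
To control the first term, note that the definition of $w_k$ gives
$$\frac{B_{k-1}M_k}{a_k}\|w_k-y_{k-1}\|^2=B_{k-1}\|y_{k-1}\|^2+a_k\|\zeta_{k-1}\|^2-M_k\|w_k\|^2.$$
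Since $M_k=B_k+\pi_k$ and $B_k/\pi_k\le m/2$, the Cauchy–Schwarz inequality gives
$$B_k\|y_k\|^2\le M_k\|w_k\|^2+\frac{B_kM_k}{\pi_k}\|y_k-w_k\|^2\le M_k\|w_k\|^2+\frac m2M_k\|b_k\|^2.$$
Summing the last two displays and using $M_k/a_k\ge a_k/4$, we find
$$\sum_kB_{k-1}a_k\|w_k-y_{k-1}\|^2\le4Z+2mP.$$
Together with (3.17), $a_k\le m$ and $B_{k-1}\le M_k$, this yields
$$\sum_kB_{k-1}a_k\|d_k-d_{k-1}\|^2\le9\varepsilon^2(4Z+3mP+mV).\tag{3.18}$$

**Step 6.** *Conclusion.*

Insert (3.15), (3.16) and (3.18) into (3.14). The resulting coefficients of $P$, $V$ and $Z$ are
$$27\varepsilon^2m-\tfrac1{16},\qquad9\varepsilon^2m-\tfrac18,\qquad36\varepsilon^2-\tfrac{16}A.$$
All three are negative because $\varepsilon m\le1/24$. Thus
$$\frac{1-12\varepsilon^2}A\sum_k\pi_k\Psi_k\le\Psi(z',y')+\frac{32}A\big(\|y'\|^2-\|y'-\hat\zeta\|^2\big).$$
Using convexity on the left and taking the infimum over $z'$ proves (2.3).

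Now choose $m=\min\{n,\lfloor1/(24\varepsilon)\rfloor\}$, with $m=n$ if $\varepsilon=0$, and let $L=\lfloor n/m\rfloor$. Lemma 2.3 uses $mL\le n$ evaluations and gives
$$\operatorname{res}(\bar y)^2\le2\Phi(\bar y)\le2^{13}R^2\max\Big\{\frac1{m^2L^2},\frac{12\varepsilon^2}{m^2L}\Big\}.$$
If $m=n$, the maximum equals $n^{-2}$. Otherwise $m\ge1/(48\varepsilon)$ and $mL\ge n/2$, so the maximum is at most $\max\{4n^{-2},1152\,\varepsilon^3/n\}$. When the resulting bound on the residual exceeds $R$, return $0$ instead. This proves (ii). ∎

For comparison, Nesterov's argument applies directly when the resolvents are available one by one.

**Theorem 3.3.** *Let $f\in\mathcal F_\kappa(H)$. There is a deterministic method which evaluates each $\mathrm{Res}^f_{\partial g_i}$ separately $n$ times and achieves $\operatorname{res}(\hat x)\le6R\sqrt{N\kappa}/n$ on every problem of radius $R$.*

*Proof.* For $q=(z^1,\dots,z^N)\in H^N$ with mean $\bar z$, put
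$$Q(q)=\tfrac12\sum_i\|z^i-\bar z\|^2,\qquad\Phi(q)=Q(q)+\sum_ig_i(z^i).$$
Then $\nabla Q$ is 1-Lipschitz and $\operatorname{res}(\bar z)^2\le2\Phi(q)$. Given $c\in H^N$, compute
$$z^i=\mathrm{Res}^f_{\partial g_i}\big((\nabla f)^{-1}(\nabla f(c^i)-\nabla_iQ(c))\big),\qquad b^i=\nabla f(c^i)-\nabla f(z^i).$$
Since $b^i-\nabla_iQ(c)\in\partial g_i(z^i)$, for every $q'\in H^N$ we have
$$\Phi(q')\ge\Phi(q)+\langle b,q'-q\rangle-\tfrac12\|q-c\|^2\ge\Phi(q)+\langle b,q'-c\rangle+\tfrac1{2\kappa}\|b\|^2,$$
where the second inequality uses (2.1). This is (2.3) with $\theta=0$, $\Lambda=\kappa/2$, $\hat y=q$ and $\hat\zeta=c-b/\kappa$. Apply Lemma 2.3 with the minimizer $(p,\dots,p)$ and $L=n$, and let $\hat x$ be the mean of the components of $\bar y$. Then $\operatorname{res}(\hat x)^2\le32N\kappa R^2/n^2$. ∎

Remark 3.4 of [5] concerns duality mappings of uniformly convex and uniformly smooth spaces. Acceleration can fail in that setting too, and also when $f$ has a Hölder continuous second derivative. All distances below refer to the Hilbert norm.

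**Theorem 3.4.** *Let $1<\kappa\le2$.*

(i) *After decreasing the absolute constant $c$, the function in Theorem 3.1 may be taken to be half the square of an equivalent norm on $\ell^2$.*

(ii) *Let $0<\nu<1/3$. There is $f\in\mathcal F_\kappa(\ell^2)$ with a $\nu$-Hölder continuous second derivative for which the conclusion of Theorem 3.1 holds with $R=1$ and the lower bound $c'n^{-1/(2-3\nu)}$. Here $c'>0$ depends only on $\kappa$ and $\nu$.*

*Proof.* (i) For $\rho=1$ and any $0<\eta\le1/(3C_0)$, the function $f$ in (3.10) belongs to $\mathcal F_2(H)$. It is a positive multiple of $\frac12\|z\|^2+\eta\Theta(z)$, where
$$\Theta(z)=\sum_r4^rD_\psi(2^{-r}z_r,0).$$
The function $\Theta$ is independent of $\eta$ and has a Lipschitz gradient. Multiply it by a smooth radial cutoff to obtain a function $\tilde\Theta$ with bounded support that equals $\Theta$ on the ball of radius $4$.

On $\mathbb R\times H$, put $Y(s,z)=s^2\tilde\Theta(z/s)$ for $s\ne0$, and $Y(0,z)=0$. For $s\ne0$, we have $\nabla Y(s,z)=sJ(z/s)$, where
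$$J(z)=\big(2\tilde\Theta(z)-\langle\nabla\tilde\Theta(z),z\rangle,\ \nabla\tilde\Theta(z)\big)$$
is Lipschitz and has bounded support. Hence $\nabla Y$ has a uniform local Lipschitz constant where $s\ne0$. The function $Y$ vanishes near every nonzero point with $s=0$, and by homogeneity $\nabla Y$ exists and is continuous at the origin. So $\nabla Y$ is $C_1$-Lipschitz for an absolute constant $C_1\ge C_0$.

Take $\eta=(\kappa-1)/(C_1(\kappa+1))$ and
$$\tilde f(s,z)=(1-C_1\eta)^{-1}\big(\tfrac12s^2+\tfrac12\|z\|^2+\eta Y(s,z)\big).$$
This function belongs to $\mathcal F_\kappa(\mathbb R\times H)$. It is even and homogeneous of degree two, so it is half the square of an equivalent norm.

Let $K_1,K_2\subset H$ and $p$ be the rescaled sets and point from Step 6 of Theorem 3.1, with $R=1$. Let $\mathbb B$ be the closed unit ball of $H$, and put
$$K_1'=\{1\}\times(K_1\cap\mathbb B),\qquad K_2'=\{1\}\times K_2.$$
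Both sets contain $(1,p)$, which has norm at most $\sqrt2$. If $z\in K_1\cap\mathbb B$ and $y=P^f_{K_2}(z)$, then $D_f(p,y)\le D_f(p,z)$, and so $\|y\|\le1+2\sqrt2<4$. By (2.2), $P^{\tilde f}_{K_2'}(1,z)=(1,y)$.

Since $K_1'$ does not involve the $\omega_j$, a composite method for $\tilde f$ again induces a procedure as in Step 4. The bounds (3.11) therefore hold for $K_1',K_2'$. Homogeneity of $\tilde f$ gives the result for every radius.

(ii) Let $\eta$ be as in Step 6 of Theorem 3.1. In (3.10), keep only the summands with $r\le0$, and replace $\eta$ by $2^{\nu r}\eta$ in the $r$th one. The resulting function still satisfies (1.3). The Hessians of its $r$th summand at $z_r$ and $z_r'$ differ by at most a constant times
$$2^{\nu r}\min\{1,2^{-r}\|z_r-z_r'\|\}\le\|z_r-z_r'\|^\nu.$$
Hence the function is twice Fréchet differentiable, with a block diagonal, $\nu$-Hölder continuous Hessian.

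Use case (A) in the $r$th summand. The common point has norm at most $2(21/\eta)^{3/2}\sqrt n\,2^{r(1-3\nu/2)}$, and the lower bound for the residual is $2^r/3$. Choose the largest $r$ for which the first quantity is at most $1$. Then $2^r/3\ge c'n^{-1/(2-3\nu)}$. ∎

**Remark 3.5.** The first $n$ steps of (1.2), with adaptively chosen errors and parameters and any output rule, form a composite method. Theorem 3.1 therefore also limits the inertial and averaged variants of Theorems 3.1 and 3.2 of [5]. Conversely, the evaluations in our Theorem 3.2 are those of (1.2) with $\lambda_k^i=1$ and $e_k=w_k-x_k$. Setting $e_k=0$ afterwards meets the hypotheses of [5]. The optimal order is attained by a weighted mean of the $y_k$, or by the starting point. We make no such claim for $x_n$.

**Remark 3.6.** The sets in Theorem 3.1 depend on $n$ and on the method, while $f$ depends only on $\kappa$. For fixed $N\ge2$ and $\kappa>1$, Theorems 3.1 and 3.2(i) identify the optimal order as $n^{-1/2}$. The sharp dependence on $\kappa$ is proved only for $N=2$. We do not claim that acceleration fails for every nonquadratic $f$. We also leave open the case of the usual norms of $L^p$ spaces, and the sharpness of the exponent in Theorem 3.4(ii).
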